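# The Cost of a Whole Regularization Path: Optimal Proximal Rates and a Lower Bound for Convex Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithmic regularization approximates a regularization path by taking one optimization step per penalty level. Weylandt, Nagorski and Allen, who applied it to convex clustering, asked for the optimal rate of path-wise approximation and whether one-step schemes attain it. We determine the dimension-free worst-case rates for squared-error loss with a seminorm penalty, over all deterministic methods that access the penalty through $K$ proximal steps. One solution can be approximated at rate $K^{-1}$, but the optimal Hausdorff rate for the path is $K^{-1/2}$. If the Lipschitz constant of a dual path is bounded, the optimal rate becomes $K^{-4/7}$ in Hausdorff distance and $K^{-2/3}$ in root mean square. A one-step scheme with momentum attains $K^{-1/2}$ and $K^{-2/3}$. The rate $K^{-4/7}$ is attained by a warm-start scheme that takes several steps per level. Finally, we construct high-dimensional convex clustering problems, with specially chosen weights, on which no splitting method in a class containing ADMM, AMA and CARP improves on $K^{-1/2}$ by more than a factor of order $(\log K)^{3/2}$.

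*Keywords*: Algorithmic Regularization, Convex Clustering, Regularization Paths, Oracle Complexity, Acceleration

## 1 Introduction

A penalized estimator is usually examined at many penalty levels. In convex clustering (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011) the path of solutions is itself the object of interest, because it shows how observations gather into groups. Computing this path accurately is far slower in practice than computing one point on it.

Weylandt et al. (2020) attacked this difficulty with *algorithmic regularization*. Their CARP algorithm takes one ADMM step and then raises the penalty. Their convergence theorem concerns the Hausdorff distance between the iterates and the exact path of a fixed problem, in the limit of small increments. They left open the optimal rate for global path-wise approximation, and whether algorithmic regularization attains it. Behind this lies a basic question: can a whole path be obtained for about the price of one solution?

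Our first contribution determines the optimal rates, up to absolute constants, for squared-error loss and a seminorm penalty accessed through its proximal map. The rates are worst-case over all dimensions, and the lower bounds cover all deterministic methods. At relative accuracy $\varepsilon$, one solution costs $O(\varepsilon^{-1})$ steps, whereas the path costs $\Theta(\varepsilon^{-2})$. The analysis of CARP relies on a Lipschitz primal-dual path. When that Lipschitz constant is bounded, the cost falls to $\Theta(\varepsilon^{-7/4})$ in Hausdorff distance and $\Theta(\varepsilon^{-3/2})$ in root mean square. A one-step scheme with momentum attains the exponents $2$ and $3/2$. For the exponent $7/4$ we use a scheme that waits at each level until a residual test is passed.

Our second contribution shows that the quadratic gap occurs in convex clustering itself, where the penalty is fully known. On suitable high-dimensional instances, splitting methods need $\varepsilon^{-2}$ iterations up to logarithmic factors. This holds even if their coefficients are chosen with knowledge of the exact path.

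Section 2 sets up the problem. Section 3 gives the algorithms and the optimal rates, and discusses related work. Section 4 treats convex clustering, and Section 5 discusses limitations. All proofs are in the Supplementary Materials.

## 2 Convex Clustering and Path-Wise Approximation

### 2.1 Convex Clustering

Given data $X\in\mathbb R^{n\times p}$ and a graph with edge weights $w_e>0$ and difference matrix $D$, convex clustering computes
$$\hat U_\lambda=\arg\min_U\ \tfrac12\|X-U\|_F^2+\lambda\sum_e w_e\|(DU)_{e\cdot}\|_2. \tag{1}$$
This is a case of the problem
$$\hat u_\lambda=\arg\min_u\ \tfrac12\|x-u\|^2+\lambda P(Du),\qquad 0\le\lambda\le\Lambda, \tag{2}$$
where $D\neq0$ is a linear map between Euclidean spaces and $P$ is a seminorm. Write $P(v)=\max_{z\in B}\langle z,v\rangle$ with $B$ compact, convex and symmetric. By duality,
$$\hat u_\lambda=x-D^T\hat z_\lambda,\qquad \hat z_\lambda\in\arg\min_{z\in\lambda B}\phi(z),\qquad \phi(z)=\tfrac12\|x-D^Tz\|^2. \tag{3}$$
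The dual solution need not be unique. Moreau's identity $\operatorname{prox}_{\gamma P}(v)=v-\gamma\Pi_B(v/\gamma)$ shows that a proximal step is equivalent to a projection $\Pi_B$ onto $B$.

We measure errors against a scale
$$R\ \ge\ \Lambda\,\|D\|\,\max_{z\in B}\|z\|.$$
For (1) we take $R=\Lambda\|D\|\|w\|_2$. At any single level, $K$ accelerated dual steps give error at most $2R/(K+1)$ (Beck and Teboulle, 2014). For (1) this method is the accelerated AMA of Chi and Lange (2015).

### 2.2 Measuring the Cost of a Path

We judge an approximate path $\tilde u_\lambda$ in two ways. The *Hausdorff error* $d_H$ is the Hausdorff distance between the sets $\{\tilde u_\lambda\}$ and $\{\hat u_\lambda\}$, with $\lambda\in[0,\Lambda]$. The *root mean square error* is
$$d_2=\Big(\frac1\Lambda\int_0^\Lambda\|\tilde u_\lambda-\hat u_\lambda\|^2\,d\lambda\Big)^{1/2}.$$

For $1\le\ell\le\infty$, let $\mathcal P(R,\ell)$ be the class of problems (2), in any dimension, that have scale $R$ and admit a choice of dual solutions with
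$$\|D\|\,\|\hat z_\lambda-\hat z_\mu\|\le \ell R\,|\lambda-\mu|/\Lambda .$$
For $\ell=\infty$ this condition is void. We make no assumption of linear convergence.

A *proximal method* is given $x,D,\Lambda,R,\ell$. It learns about $P$ only by evaluating $\operatorname{prox}_{\gamma P}$, at points and parameters $\gamma>0$ of its choice. All other computation is free, including linear solves involving $D$.

## 3 Optimal Rates for Path-Wise Approximation

Rescaling $D$, $B$, $x$ and $\lambda$ reduces any problem to the *normalized* case, in which $\|D\|=\Lambda=R=1$ and $B$ lies in the unit ball. We state the algorithms in these units.

The first algorithm keeps the defining feature of CARP: each level receives exactly one proximal step. It carries momentum from one level to the next.

**Algorithm 1 (Algorithmic regularization with momentum).** Input: $K$ and $\theta\in(0,1]$. Put $\lambda_k=k/K$ and $y_1=v_1=\Pi_B(Dx/\lambda_1)$. For $k=2,\dots,K$:

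1. $\bar y=(1-\theta)y_{k-1}+\theta v_{k-1}$;
2. $v_k=\Pi_B\big(v_{k-1}+(\theta\lambda_k)^{-1}D(x-\lambda_kD^T\bar y)\big)$;
3. $y_k=(1-\theta)y_{k-1}+\theta v_k$.

Put $u_0=x$ and $u_k=x-\lambda_kD^Ty_k$. Return $\tilde u_\lambda=u_{\lfloor K\lambda\rfloor}$.

Each step needs one projection and one multiplication by each of $D$ and $D^T$, since $D^T\bar y$ and $D^Ty_k$ can be updated from $D^Tv_k$. Throughout, write
$$\ell_K=\min\{\ell,\sqrt K\},$$
and let $c,C$ denote positive absolute constants, which may change from line to line.

**Theorem 1.** *On every problem in $\mathcal P(R,\ell)$, Algorithm 1 satisfies the following.*

*(a) With $\theta=K^{-1/2}$, we have $\sup_\lambda\|\tilde u_\lambda-\hat u_\lambda\|\le7R/\sqrt K$. The same bound therefore holds for $d_H$ and $d_2$.*

*(b) With $\theta=(K\ell_K)^{-1/3}$, we have $d_2\le CR\,\ell_K^{1/3}K^{-2/3}$.*

Part (b) controls the average error but allows a few levels to be worse. To improve the uniform error, we certify every level by a small subgradient. Let $F_\lambda$ equal $\phi$ on $\lambda B$ and $+\infty$ elsewhere. Lemma 3 below shows that, for any $a$ and $\eta\ge1$, $O(\sqrt\eta)$ projections produce a pair with
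$$g\in\partial F_\lambda(z),\qquad \|\eta g+z-a\|\le\tfrac12\|z-a\|. \tag{4}$$

**Algorithm 2 (Certified warm starts).** Input: $m$. Put $a=0$ and $u_0=x$. For $j=1,\dots,m$, put $\lambda=j/m$ and try $\eta=1,2,4,\dots$ in turn:

1. compute $(z,g)$ satisfying (4);
2. if $\|g\|\le m^{-2}$, store $u_j=x-D^Tz$ and move to the next level;
3. otherwise replace $a$ by the projection of $a-\eta g$ onto the unit ball.

Return $\tilde u_\lambda=u_{\lfloor m\lambda\rfloor}$.

**Theorem 2.** *On every problem in $\mathcal P(R,\ell)$, Algorithm 2 achieves $\sup_\lambda\|\tilde u_\lambda-\hat u_\lambda\|\le3R/m$ using at most $Cm^{7/4}\min\{\ell,m\}^{1/4}$ proximal steps. Consequently, $K$ steps suffice for $d_H\le CR\,\ell_K^{1/7}K^{-4/7}$.*

Algorithm 2 does not need to know $\ell$ to reach a prescribed accuracy. The next theorem shows that all these rates are optimal, including their dependence on $\ell$.

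**Theorem 3.** *Let $K\ge1$ and $1\le\ell\le\infty$. For every deterministic proximal method using at most $K$ steps, there is a problem in $\mathcal P(R,\ell)$ on which*
$$d_H\ge cR\,\ell_K^{1/7}K^{-4/7},$$
*and a problem in $\mathcal P(R,\ell)$ on which*
$$d_2\ge cR\,\ell_K^{1/3}K^{-2/3}.$$

The optimal worst-case errors, divided by $R$, are therefore of the following orders.

| | Hausdorff | Root mean square |
|---|---|---|
| No condition on the dual path | $K^{-1/2}$ | $K^{-1/2}$ |
| $1\le\ell\le\sqrt K$ | $\ell^{1/7}K^{-4/7}$ | $\ell^{1/3}K^{-2/3}$ |

The proof of Theorem 3 attaches a chain of $b$ hidden directions to each of about $m$ levels. One proximal step advances at most four chains, and the end of any chain may conceal an excursion of the path of size $1/m$. For the Hausdorff error, a single excursion suffices and the other chains are decoys. Decoys barely move the dual solution, so a bounded $\ell$ allows $b\asymp m^{3/4}$. For the mean square error, many chains must carry an excursion, which allows only $b\asymp m^{1/2}$. In both cases the cost is of order $mb$.

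### 3.1 Related Work

One-step ADMM paths were proposed by Hu et al. (2016) and analyzed by Weylandt et al. (2020). The error estimate in the latter is linear in the increment of the penalty, with a constant that depends on a linear convergence factor of the particular problem. It is therefore compatible with our uniform lower bounds.

Earlier lower bounds for paths count the pieces of exact paths (Gärtner et al., 2012; Mairal and Yu, 2012) or of approximate ones (Giesen et al., 2012). Ndiaye et al. (2019) bound the size of a sufficient grid. In our setting $O(1/\varepsilon)$ grid points always suffice, so counting them cannot separate a path from a single solution. Liu and Grigas (2023) and Dong et al. (2025) give upper bounds on total work for smooth objectives, which excludes (1). Madden et al. (2021) prove upper and lower bounds for tracking the minimizers of a changing strongly convex function. There the functions arrive online, whereas here the whole path is determined by one problem that may be queried in any order.

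The rate $K^{-1/2}$ is also attained by solving $\sqrt K$ levels separately with $\sqrt K$ accelerated steps each. Our contributions for this rate are its optimality and its attainment with one step per level. We know of no earlier occurrence of the other two rates for problem (2).

The step in Algorithm 1 is the accelerated step of Auslender and Teboulle (2006) and Tseng (2008), with constant $\theta$. Charging for the movement of the comparator follows Zinkevich (2003). Condition (4) and its descent property are due to Solodov and Svaiter (1999). Theorem 3 uses the resisting oracle of Nemirovski and Yudin (1983), with chains split between two terms as in Woodworth and Srebro (2016).

## 4 A Lower Bound for Convex Clustering

Theorem 3 hides the penalty from the method. In convex clustering the penalty is explicit and separates over edges, so one might hope to do better. We show that splitting methods gain at most a logarithmic factor in the worst case.

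A *splitting method* for (1) stores $n\times p$ *node matrices*, and *edge matrices* with one row per edge. It starts from $X$ alone and may apply the following operations:

- **(S1)** form a linear combination of stored matrices of the same type;
- **(S2)** map a node matrix $U$ to $DU$, or to $f(D^TD)U$ for any function $f$;
- **(S3)** multiply each row $e$ of an edge matrix by a scalar, given by a common function of $w_e$ and the inner products between the $e$-th rows of stored edge matrices;
- **(S4)** map an edge matrix $V$ to $D^TV$.

Only (S4) counts as an iteration. The coefficients and functions may depend on the whole problem in any way.

Operation (S2) includes the linear solve in ADMM, and (S3) includes group soft-thresholding. The class thus contains ADMM, AMA and their accelerated versions, with any grid and any warm starts. It also contains CARP and Algorithms 1 and 2.

**Theorem 4.** *For every $K\ge2$ there are a problem (1), on a connected simple graph with positive weights, and a level $\Lambda$ at which all observations are fused, with the following property. For every splitting method using at most $K$ iterations, some $\lambda\in[0,\Lambda]$ satisfies*
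$$\operatorname{dist}_F(\hat U_\lambda,\mathcal M)\ \ge\ \frac{c\,R}{\sqrt K\,(\log K)^{3/2}},\qquad R=\Lambda\|D\|\|w\|_2,$$
*where $\mathcal M$ is the linear span of all node matrices stored by the method.*

On the same problem, any single solution can be computed to this accuracy in $O(\sqrt K(\log K)^{3/2})$ iterations. Since the bound concerns the span, interpolating between iterates does not help. By Theorem 1(a), Algorithm 1 is within a factor $O((\log K)^{3/2})$ of the best splitting method in the worst case.

The proof has three elements. First, we place symmetric data on a Cayley graph, so that the linear solves of ADMM act as scalars. Second, a group of $O(k)$ edge types acts as a counter, passing through $2^k$ fusion patterns as $\lambda$ varies. Each pattern makes the solution spread along a different line, over a distance $L\asymp k^22^k$. Third, a trace inequality shows that approximating all these profiles takes order $2^kL$ iterations, however the method mixes them.

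The counter adapts the folding construction of Ben-Tal and Nemirovski (2001). Replacing its reflections by permutations uses an argument of Lax (1971), in the spirit of Lubotzky and Shalom (2004).

## 5 Discussion

In the worst case, a whole path costs the square of the $O(1/\varepsilon)$ steps that suffice for one solution. Algorithmic regularization with momentum matches this cost. A regular dual path allows work to be shared between levels, and Theorems 1–3 determine by how much.

The dual problem (3) is constrained least squares with an arbitrary design $D^T$. Theorems 1–3 therefore also apply to the fitted values of constrained regression paths, such as the lasso path in the case of the upper bounds. Strong convexity in the coefficients is not needed.

Several questions remain. We do not know whether a one-step scheme with fixed increments attains $K^{-4/7}$. The lower bounds apply to CARP, but we do not determine its own worst-case rate. Theorem 3 is proved only for deterministic methods. Theorem 4 uses very large $n$ and $p$, and weights that do not come from a kernel. It does not cover methods that solve reweighted Laplacian systems exactly or contract the graph. Finally, our results concern the centroids, and do not guarantee recovery of the dendrogram.

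---

# Supplementary Materials

Auxiliary notation is local to each section.

## A Basic Properties of the Path

**Lemma 1.** *For any $u$ and any $z\in\lambda B$:*

*(a) $\tfrac12\|x-D^Tz-\hat u_\lambda\|^2\le\phi(z)-\phi(\hat z_\lambda)$;*

*(b) $\|u-\hat u_\lambda\|^2\le2\big[\lambda P(Du)-\langle z,Du\rangle\big]+\|x-u-D^Tz\|^2$.*

*Moreover, (c) the path $\hat u_\lambda$ is Lipschitz with constant $\|D\|\max_{z\in B}\|z\|$.*

*Proof.* Part (a) is the projection inequality for the convex set $\lambda D^TB$. The right side of (b) is twice the duality gap of $(u,z)$, and (2) is 1-strongly convex.

For (c), take $0<\lambda<\mu$ and put $\hat y_\lambda=\hat z_\lambda/\lambda\in\partial P(D\hat u_\lambda)$ and $\Delta=\hat u_\lambda-\hat u_\mu$. Then
$$\|\Delta\|^2=(\mu-\lambda)\langle\Delta,D^T\hat y_\mu\rangle-\lambda\langle D\Delta,\hat y_\lambda-\hat y_\mu\rangle.$$
The last inner product is nonnegative because $\partial P$ is monotone, and (c) follows. The case $\lambda=0$ follows from (3). ∎

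## B Proof of Theorem 1

We work in normalized units. Put $h=1/K$, $\hat y_k=\hat z_{\lambda_k}/\lambda_k$, and
$$\psi_k(y)=-\langle Dx,y\rangle+\tfrac{\lambda_k}2\|D^Ty\|^2 .$$
Then $\lambda_k\psi_k(y)=\phi(\lambda_ky)-\phi(0)$, so $\hat y_k$ minimizes $\psi_k$ on $B$. For $y,y'\in B$ and $k\geq2$,
$$\psi_k(y)-\psi_k(y')\le\psi_{k-1}(y)-\psi_{k-1}(y')+h\|D^T(y-y')\|. \tag{5}$$

**Lemma 2 (One step).** *For $y\in B$ we have $\psi_1(y_1)-\psi_1(y)\le h/2$, and for $k\ge2$,*
$$\psi_k(y_k)-\psi_k(y)\le(1-\theta)\big[\psi_k(y_{k-1})-\psi_k(y)\big]+\tfrac{\theta^2\lambda_k}2\big(\|v_{k-1}-y\|^2-\|v_k-y\|^2\big).$$

*Proof.* Let $l$ be the linearization of $\psi_k$ at $\bar y$. The function $\psi_k$ is $\lambda_k$-smooth and $y_k-\bar y=\theta(v_k-v_{k-1})$, so
$$\psi_k(y_k)\le(1-\theta)l(y_{k-1})+\theta\big[l(v_k)+\tfrac{\theta\lambda_k}2\|v_k-v_{k-1}\|^2\big].$$
The point $v_k$ minimizes the bracket over $B$. By strong convexity, the bracket is at most
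$$l(y)+\tfrac{\theta\lambda_k}2\big(\|y-v_{k-1}\|^2-\|y-v_k\|^2\big).$$
Now use $l\le\psi_k$. The first step is the case $\theta=1$, $v_0=0$. ∎

*Proof of Theorem 1.* Put $\Gamma_k=\lambda_k[\psi_k(y_k)-\psi_k(\hat y_k)]$ and $a=h/\theta$. By Lemma 1(a), $\|u_k-\hat u_{\lambda_k}\|\le\sqrt{2\Gamma_k}$.

**Step i: a uniform bound.** Fix $k_0\le K$ and let $E=\max_{k\le k_0}\sqrt{2\Gamma_k}$. Fix $k\le k_0$ and put $d_i=\|v_i-\hat y_k\|^2\le4$. Apply Lemma 2 and (5) at steps $1,\dots,k$, always with comparator $\hat y_k$:
$$\frac{\Gamma_k}{\lambda_k}\le(1-\theta)^{k-1}\frac h2+h\sum_{i=1}^{k-1}(1-\theta)^{k-i}\|D^T(y_i-\hat y_k)\|+\frac{\theta^2}2\sum_{i=2}^k(1-\theta)^{k-i}\lambda_i(d_{i-1}-d_i).$$
The weights in the last sum increase with $i$, so summation by parts bounds that sum by $4\lambda_k$. By Lemma 1(c),
$$\lambda_k\|D^T(y_i-\hat y_k)\|\le(k-i)h+\|u_i-\hat u_{\lambda_k}\|\le E+2(k-i)h .$$
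Also $k(1-\theta)^{k-1}\le1/\theta$ and $\sum_jj(1-\theta)^j\le\theta^{-2}$. Hence
$$2\Gamma_k\le 2aE+5a^2+4\theta^2\lambda_k^2.$$
Maximizing over $k$ and solving the quadratic inequality gives
$$E\le4a+2\theta\lambda_{k_0}. \tag{6}$$
For $\theta=K^{-1/2}$ and $k_0=K$, this is $6/\sqrt K$. Passing from the grid to all $\lambda$ adds at most $h$. This proves (a), and also (b) when $\ell>\sqrt K$.

**Step ii: the mean square.** Let $\ell\le\sqrt K$ and $\theta=(K\ell)^{-1/3}$, and use the $\ell$-Lipschitz dual path. Take $k_0=\min\{K,\lceil4/\theta\rceil\}$. Then $\lambda_{k_0}\le5a$, and (6) gives $\Gamma_k\le98a^2$ for $k\le k_0$.

For $k>k_0$, put $\Gamma_k^-=\lambda_k[\psi_k(y_{k-1})-\psi_k(\hat y_k)]$. By (5) and Lemma 1(a),
$$\Gamma_k^-\le\tfrac k{k-1}\Gamma_{k-1}+h\sqrt{2\Gamma_k^-}\le(1+\tfrac\theta4)\Gamma_{k-1}+\tfrac\theta2\Gamma_k^-+\tfrac{h^2}\theta .$$
Since $1-\theta\le(1-\theta/2)^2$, it follows that
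$$(1-\theta)\Gamma_k^-\le(1-\theta/4)\Gamma_{k-1}+h^2/\theta.$$

Put $q_k=\|\lambda_kv_k-\hat z_{\lambda_k}\|\le2$. The number $\|\lambda_kv_{k-1}-\hat z_{\lambda_k}\|$ is at most $2$ and at most $q_{k-1}+2\ell h$. Its square is therefore at most $q_{k-1}^2+8\ell h$. Lemma 2 now yields
$$\Gamma_k+\tfrac{\theta^2}2q_k^2\le(1-\tfrac\theta4)\Gamma_{k-1}+\tfrac{\theta^2}2q_{k-1}^2+\tfrac{h^2}\theta+4\theta^2\ell h .$$
Summing over $k>k_0$ gives
$$h\sum_{k\ge k_0}\Gamma_k\le4a\,(98a^2+a+6\theta^2\ell).$$
For our choice of $\theta$, we have $\theta^2\ell=a=\ell^{1/3}K^{-2/3}\le1$. Thus $h\sum_k\Gamma_k\le Ca^2$. Interpolation adds at most $h\le a$, so $d_2\le Ca$. ∎

## C Proof of Theorem 2

We use the following result of Lee et al. (2021), for FISTA followed by FISTA-G. Let $H$ be the sum of an $L$-smooth convex function and a closed proper convex function, and let $z^*$ minimize $H$. Starting from $a$, $O(N)$ proximal gradient steps produce $z$ and $r\in\partial H(z)$ with
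$$\|r\|\le CL\|a-z^*\|/N^2.$$

**Lemma 3.** *In a normalized problem, for any $a$ and $\eta\ge1$, a pair satisfying (4) can be computed with $O(\sqrt\eta)$ projections onto $B$.*

*Proof.* Apply the cited result to $H=F_\lambda+\|\cdot-a\|^2/(2\eta)$, with $L=2$. Some $N=O(\sqrt\eta)$ gives $\eta\|r\|\le\|a-z^*\|/3$. Strong convexity gives $\|z-z^*\|\le\eta\|r\|$. Hence $\|a-z^*\|\le\frac32\|z-a\|$, and so $\eta\|r\|\le\frac12\|z-a\|$. Take $g=r-(z-a)/\eta$. ∎

*Proof of Theorem 2.* Monotonicity of the normal cone of $\lambda B$ gives
$$\|D^T(z-\hat z_\lambda)\|^2\le\langle g,z-\hat z_\lambda\rangle\le2\|g\|. \tag{7}$$
An accepted point thus has error at most $\sqrt2/m$. Interpolation adds at most $1/m$.

To count steps, follow the potential $\|a-\hat z_\lambda\|^2\in[0,4]$. By (7), $\langle g,a-\hat z_\lambda\rangle\ge\langle g,a-z\rangle$. By (4), $\eta\|g\|\le\frac32\|z-a\|$. Therefore
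$$\|a-\eta g-\hat z_\lambda\|^2-\|a-\hat z_\lambda\|^2\le\|\eta g+z-a\|^2-\|z-a\|^2\le-\tfrac34\|z-a\|^2\le-\tfrac13\eta^2\|g\|^2 .$$
Projection onto the unit ball cannot increase the potential. Each failed trial thus lowers it by at least $\eta^2/(3m^4)$, and in particular every level terminates.

The potential starts at most at $1$, and a change of level raises it by at most $4\min\{\ell/m,1\}$. Let $\eta_j$ be the last failed value at level $j$, or $0$ if there is none. Then
$$\sum_j\eta_j^2\le15m^4\min\{\ell,m\}.$$
Level $j$ costs $O(1+\sqrt{\eta_j})$ projections. By Hölder's inequality,
$$\sum_j\sqrt{\eta_j}\le m^{3/4}\Big(\sum_j\eta_j^2\Big)^{1/4}\le2m^{7/4}\min\{\ell,m\}^{1/4}.$$
For the last claim take $m=\lfloor cK^{4/7}\ell_K^{-1/7}\rfloor$. If this is zero, return the constant path $x$, whose error is at most $1$. ∎

## D Proof of Theorem 3

The classes grow with $\ell$, so we may assume $\ell=\ell_K\le\sqrt K$. We construct problems with $\|D\|=\Lambda=1$, with $B$ of radius $O(1)$, and with an $O(\ell)$-Lipschitz dual path. Multiplying $x$ and $B$ by $cR$ then places them in $\mathcal P(R,\ell)$.

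### D.1 The Construction

Let $m\ge\max\{\ell,4\}$ be an integer. There are chains $j=1,\dots,m-1$ of length $b$, and a set $\mathcal J$ of *marked* chains. We use two choices of $b$, of an amplitude $A$, and of the size of $\mathcal J$:

| Error | $b$ | $A^2$ | Marked chains |
|---|---|---|---|
| $d_H$ | $\lfloor m^{3/4}\ell^{1/4}/2\rfloor$ | $1/b$ | at most one |
| $d_2$ | $\lfloor\sqrt{m\ell}\rfloor$ | $4b/m^2$ | any number |

In both cases $1\le b\le m$ and $\rho:=b/(mA)^2\le1/4$.

Chain $j$ has variables $0\le\beta_{ji}\le\alpha_{ji}\le1$ for $1\le i\le b$, and a variable $\omega_j\in[0,1]$. We require $\omega_j=0$ unless $j\in\mathcal J$. Put $e_{ji}=\alpha_{ji}-\beta_{ji}$ and $\alpha_{j,b+1}=\omega_j$, and define
$$Y_j=\min_{0\le k\le b}\Big(\alpha_{j,k+1}+\sum_{i\le k}e_{ji}\Big)\in[0,1],\qquad Y_0=Y_m=0 .$$
Let $\tau_j=1+j/m$ and $t_j(\tau)=\tau_j\tau-\tau_j^2/2$. A *configuration* consists of chain variables and two further numbers $0\le y\le\tau\le2$, subject to
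$$y\ge t_j(\tau)-\frac{Y_j}{4m^2}\qquad(0\le j\le m) \tag{8}$$
and to $A^2\sum_j\sum_{i\le b}(\alpha_{ji}^2+\beta_{ji}^2)\le C_0$. The absolute constant $C_0$ is fixed in Lemma 5. Each $Y_j$ is concave, so the configurations form a compact convex set.

At most two constraints in (8) are active, and two active constraints are adjacent. Indeed, suppose that $j$ and $j'\ge j+2$ are active. Then $t_j(\tau),t_{j'}(\tau)\ge y$. Strong concavity in $\tau_j$ gives $t_{j+1}(\tau)\ge y+1/(2m^2)$, which violates constraint $j+1$.

Take orthonormal vectors $v_{ji}\in\mathbb R^d$ for $i\le b+1$, where $d=2K+m(b+1)$. Map a configuration to the point
$$(\tau,y)\ \oplus\ \Big(A\sum_{j,\,i\le b}e_{ji}v_{ji}+\frac2m\sum_j\omega_jv_{j,b+1}\Big)\ \oplus\ A\sum_{j,\,i\le b}(\alpha_{ji}+\beta_{ji})v_{ji}$$
of $\mathbb R^2\oplus\mathbb R^d\oplus\mathbb R^d$. The variables $\tau,y,\alpha_{ji},\beta_{ji},\omega_j$ multiply mutually orthogonal vectors.

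Let $Q$ be the image of the configurations, and let $B=\operatorname{conv}(Q\cup-Q)$, which has radius $O(1)$. Let $D^T$ delete the third block, and let $x=(1,0)\oplus0$.

### D.2 Two Lemmas

**Lemma 4 (A projection advances at most four chains).** *Let $0\le n_j\le b$, with $n_j<b$ for $j\in\mathcal J$. Suppose both $\mathbb R^d$ blocks of $q$ are orthogonal to all $v_{ji}$ with $i>n_j$. Then $\Pi_B(q)$ involves at most four of these vectors, each of the form $v_{j,n_j+1}$ with $n_j<b$. Moreover, $\Pi_B(q)$ is unchanged if $\mathcal J$ is replaced by $\emptyset$.*

*Proof.* Write $\Pi_B(q)=\vartheta p_1-(1-\vartheta)p_2$ with $p_1,p_2\in Q$ and $\vartheta\in[0,1]$. For every chain with $n_j<b$, truncate both configurations: with $k=n_j+1$, keep $\alpha_{jk}$, and set $\beta_{jk}$ and all later variables, including $\omega_j$, to zero.

In the minimum defining $Y_j$, the terms of index below $k$ are unchanged. The others become equal to the term of index $k-1$. So $Y_j$ does not decrease, and the truncated points lie in $Q$.

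Truncation removes only components orthogonal to $q$, so it cannot increase the distance to $q$. By uniqueness of the projection, we may assume that $p_1$ and $p_2$ are truncated. They then have $\omega=0$, which proves the last claim.

Suppose the coordinate $\alpha_{j,n_j+1}$ of $\Pi_B(q)$ is positive. Then constraint $j$ is active at $p_1$, since otherwise lowering this coordinate of $p_1$ slightly would reduce the distance to $q$. If the coordinate is negative, constraint $j$ is active at $p_2$. Each point has at most two active constraints. ∎

**Lemma 5 (The exact path).** *For a suitable absolute constant $C_0$, the problem has an $O(\ell)$-Lipschitz dual path. For each $j\in\mathcal J$, we have $\langle\hat u_\lambda,v_{j,b+1}\rangle\le0$ for all $\lambda\in[0,1]$, and $\langle\hat u_\lambda,v_{j,b+1}\rangle\le-1/(192m)$ for some $\lambda\in[1/6,1]$.*

*Proof.* Put $s=1/\lambda\ge1$. We must minimize $\|sx-D^Tp\|$ over $p\in B$.

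**Step i: a relaxed problem.** Put $\sigma_j=\omega_j+\sum_ie_{ji}$ and $\sigma_0=\sigma_m=0$. Since $Y_j\le\sigma_j$, the minimization over $Q$ is relaxed by
$$\min\ \tfrac12\Big[(\tau-s)^2+y^2+A^2\sum e_{ji}^2+\tfrac4{m^2}\sum\omega_j^2\Big]\quad\text{subject to}\quad \tau\le2,\quad y\ge t_j(\tau)-\frac{\sigma_j}{4m^2}.$$
Here $\tau,y,e_{ji}$ and the marked $\omega_j$ range over the reals. With multipliers $\nu,\mu_j\ge0$, the optimality conditions are
$$y=\sum_j\mu_j,\qquad s-\tau=\nu+\sum_j\mu_j\tau_j,\qquad e_{ji}=\frac{\mu_j}{4m^2A^2},\qquad\omega_j=\frac{\mu_j}{16}\ \ (j\in\mathcal J). \tag{9}$$
Some $\mu_j$ is positive, since otherwise $y=0$ and $\tau\ge1$, violating constraint $0$. For this $j$ we have $0<y\le t_j(\tau)$. Hence $0<y\le\tau^2/2\le\tau\le2$. It follows that $0\le\sigma_j\le\bar a_j$, where $\bar a_j=1/4$ for marked chains and $\bar a_j=\rho$ for the others.

Suppose $\mu_j>0$ with $1\le j\le m-1$. Comparing constraint $j$ with constraints $j\pm1$ gives $|\tau-\tau_j|\le9/(16m)$. Hence $\nu=0$ and $y=\tau_j^2/2+O(1/m)$. As with (8), any other active constraint is adjacent to $j$. So (9) gives $s=\tau_j+\tau_j^3/2+O(1/m)$. With $\lambda_j=(\tau_j+\tau_j^3/2)^{-1}$ and an absolute constant $C_1$, we obtain
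$$\mu_j>0\ \Longrightarrow\ |\lambda-\lambda_j|\le C_1/m. \tag{10}$$
The levels $\lambda_j$ are at least $c/m$ apart.

**Step ii: lifting to $Q$.** Define
$$a_j(\lambda)=\bar a_j\min\big\{1,\,(2-\ell|\lambda-\lambda_j|/C_1)_+\big\},\qquad\beta_{ji}=a_j(\lambda),\qquad\alpha_{ji}=a_j(\lambda)+e_{ji}.$$
By (10) and $\ell\le m$, we have $a_j(\lambda)\ge\sigma_j$. Therefore $Y_j=\sigma_j$, and (8) holds. Also $0\le\beta_{ji}\le\alpha_{ji}\le1$.

Only $O(m/\ell)$ chains have $|\lambda-\lambda_j|\le2C_1/\ell$. Summing over these chains,
$$A^2b\sum\bar a_j^2=O(1). \tag{11}$$
For the first parameter choice, this holds because $A^2b=1$, at most one chain is marked, and $\rho^2=b^4/m^4\le\ell/m$. For the second, it holds because $A^2b\le4\ell/m$.

We also have $A^2\sum e_{ji}^2\le1$. The norm constraint therefore holds for an absolute $C_0$. The resulting point $\hat p\in Q$ attains the value of the relaxation, so it is optimal over $Q$.

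**Step iii: optimality over $B$.** Put $r=sx-D^T\hat p$. By Step ii, $\hat p$ maximizes $\langle r,D^Tp\rangle$ over $Q$. Take any $p'\in Q$ and denote its variables by primes. Using (9), $s-\tau\ge y$ and $y'\le\tau'$, we get
$$\langle r,-D^Tp'\rangle=-(s-\tau)\tau'+yy'+\sum_j\frac{\mu_j\sigma_j'}{4m^2}\le\frac{y(b+1)}{4m^2}\le\frac{s-\tau}2 .$$
The right side equals $\langle r,D^Tp_0\rangle$, where $p_0\in Q$ has $\tau=1/2$ and all other variables zero. So $\hat p$ maximizes $\langle r,D^Tp\rangle$ over $B$, and $\hat z_\lambda=\lambda\hat p$ is a dual solution.

The first two blocks of $\hat z_\lambda$ equal $x-\hat u_\lambda$, which is $O(1)$-Lipschitz by Lemma 1(c). The third block is an orthogonal projection of the second, plus $2\lambda A\sum_{j,i\le b}a_j(\lambda)v_{ji}$. This last term is $O(\ell)$-Lipschitz by (11).

**Step iv: the excursions.** For marked $j$ we have $\langle\hat u_\lambda,v_{j,b+1}\rangle=-2\lambda\omega_j/m\le0$. Now take $\tau=\tau_j$, let $\mu_j=y$ be the only nonzero multiplier, and let $y$ solve
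$$y=\frac{\tau_j^2}2-\frac{(1/16+\rho/4)\,y}{4m^2}.$$
Then $1/4\le y\le2$. The other constraints hold, because $t_i(\tau_j)\le\tau_j^2/2-1/(2m^2)$ for $i\ne j$. Conditions (9) hold with $s=\tau_j(1+y)\in[1,6]$. At this level $\omega_j\ge1/64$, which gives the claim. ∎

### D.3 The Adversary

*Proof of Theorem 3.* Take $m=\lceil CK^{4/7}\ell^{-1/7}\rceil$ for $d_H$, and $m=\lceil CK^{2/3}\ell^{-1/3}\rceil$ for $d_2$. For large $C$ we have $m\ge\max\{\ell,4\}$ and $(m-1)b\ge8K$.

We choose the vectors $v_{ji}$ while the method runs. Let $n_j$ count those already chosen in chain $j$. Answer each projection query for $\mathcal J=\emptyset$, treating all unchosen vectors as orthogonal to the query. By Lemma 4, the answer needs at most four new vectors. Choose them orthonormal, orthogonal to the earlier vectors, and orthogonal to both $\mathbb R^d$ blocks of all queries so far. The dimension $d$ permits this.

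After $K$ queries, $\sum_jn_j\le4K$, so at least half of the chains have $n_j<b$. Choose the remaining vectors in the same way. Mark one unfinished chain for $d_H$, and all unfinished chains for $d_2$. By Lemma 4, every answer is correct for the resulting problem. Every answer is also correct for the problem obtained by negating $v_{j,b+1}$ for all $j\in\mathcal J$. The method returns the same output on both.

By Lemma 5, the two exact paths are at Hausdorff distance at least $1/(192m)$. By Lemma 1(c), each marked coordinate has magnitude at least $c/m$ on an interval of length $c/m$. In the second case, the squared $d_2$ distance between the paths is therefore at least $c|\mathcal J|m^{-3}\ge cm^{-2}$. By the triangle inequality, the method has error at least $c/m$ on one of the two problems. ∎

## E Proof of Theorem 4

We prove four lemmas and then assemble the instance. The first lemma reduces symmetric convex clustering problems to
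$$\hat u_\lambda=\arg\min_u\ \tfrac12\|x-u\|^2+\lambda\sum_{g=1}^Gw_g\|(I-\pi_g)u\|. \tag{12}$$
We call each index $g$ an *edge type*.

**Lemma 6 (Symmetric instances).** *Let $x\in\mathbb R^p$ and $w_g>0$. Let $\pi_1,\dots,\pi_G$ be signed permutation matrices such that $\sum_g(\pi_g+\pi_g^T)$ is a multiple of $I$. There are a problem (1) on a connected simple graph with $n$ vertices, and a linear map $u\mapsto U(u)$ with $\|U(u)\|_F=\sqrt n\|u\|$, such that:*

*(a) $\hat U_\lambda=U(\hat u_\lambda)$ and $\|D\|\|w\|_2\le2(nG\sum_gw_g^2)^{1/2}$;*

*(b) after $t$ iterations of any splitting method, all stored node matrices lie in $U(M_t)$, where $M_0=\operatorname{span}\{x\}$ and, for some $m_g\in M_t$ depending on $t$,*
$$M_{t+1}=M_t+\operatorname{span}\Big\{\sum_g(2I-\pi_g-\pi_g^T)m_g\Big\}.$$

*Proof.* Let $\mathcal G$ be the finite group generated by the pairs $s_g=(\pi_g,\mathbf e_g)$, where $\mathbf e_g$ is the $g$-th unit vector of $\mathbb Z_3^G$. Write $\pi(\gamma)$ for the first component of $\gamma\in\mathcal G$. Join $\gamma$ to $\gamma s_g$ by an edge of weight $w_g$. The graph is connected and $2G$-regular, and the second component makes it simple. Hence $\|D\|^2\le4G$ and $\|w\|_2^2=n\sum_gw_g^2$.

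Let row $\gamma$ of $U(u)$ be $\pi(\gamma)u$, and put $X=U(x)$. For each $\gamma_0$, the objective (1) is invariant under $(U_\gamma)_\gamma\mapsto(\pi(\gamma_0)U_{\gamma_0^{-1}\gamma})_\gamma$. Its unique minimizer is therefore of the form $U(u)$. On such matrices, (1) is $n$ times (12). This proves (a).

For (b), we also show by induction that row $(\gamma,g)$ of each stored edge matrix is $\pi(\gamma)(I-\pi_g)m_g$, with $m_g\in M_t$ independent of $\gamma$. Linear combinations and multiplication by $D$ respect these forms. So does (S3), because its scalars depend only on $g$. Applying $D^T$ to such an edge matrix gives $U\big(\sum_g(I-\pi_g)^T(I-\pi_g)m_g\big)$. In particular, $D^TD$ acts as a scalar on the range of $U$, so $f(D^TD)$ produces nothing new. ∎

The next lemma, an elementary fact in the style of the theory of shift-invariant subspaces, prevents work from being shared between lines. Let $S$ be the forward shift on square-summable $\mathbb R^m$-valued sequences indexed by $j\ge0$. For $0<r<1$, let $\kappa_{r,b}$ be the unit-norm sequence $(\sqrt{1-r^2}\,r^j\mathbf e_b)_{j\ge0}$.

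**Lemma 7 (Trace bound).** *Let $\mathcal N$ be a finite-dimensional space of finitely supported sequences with $S^*\mathcal N\subseteq\mathcal N$. Then*
$$\sum_{b=1}^m\|\Pi_{\mathcal N}\kappa_{r,b}\|^2\le(1-r^2)\dim\mathcal N .$$

*Proof.* Let $T$ be the restriction of $S^*$ to $\mathcal N$, and let $E:\mathcal N\to\mathbb R^m$ be evaluation at $j=0$. Then $T$ is nilpotent and $E^*E=I-T^*T\preceq I-r^2T^*T$. Put $Q=(I-rT)^{-1}$, so that $EQ\xi=\sum_jr^j\xi_j$. The left side of the claim equals $(1-r^2)\|EQ\|_F^2$. Since $rTQ=Q-I$,
$$\|EQ\|_F^2\le\operatorname{tr}\big[Q^*Q-(Q-I)^*(Q-I)\big]=\operatorname{tr}(Q+Q^*-I)=\dim\mathcal N .$$
The last equality uses nilpotency. ∎

We now build the counter. Let $k\ge6$ and $W=10k$. Index the coordinates of $\mathbb R^{k+3}$ by $0,\dots,k,*,\infty$. For $1\le i\le k$ and $\varsigma=\pm1$, put
$$d_{i,\varsigma}=\mathbf e_i-\varsigma\mathbf e_{i-1}+\varsigma\frac{2^{-i}}k\mathbf e_*,\qquad d_\infty=\mathbf e_0+\mathbf e_\infty-2\sum_{i=1}^k\mathbf e_i .$$
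Define $\xi\in\mathbb R^{k+3}$ by
$$\xi_0=\tfrac32W,\qquad\xi_i=-4(k-i+1)2^{-i},\qquad\xi_*=\tfrac32k,\qquad\xi_\infty=3W .$$

**Lemma 8 (The counter).** *For every $b\in\{\pm1\}^k$ there are $\lambda\in[1,2]$, $y\in\mathbb R^{k+3}$ with $y_\infty\ge W$, and $\mu_i\in[2^{-k},W]$ such that*
$$\xi=y+\lambda W\Big(d_\infty+\sum_{i,\varsigma}d_{i,\varsigma}\Big)-\sum_i\mu_id_{i,b_i}, \tag{13}$$
$$\langle d_{i,b_i},y\rangle=0,\qquad\langle d_{i,-b_i},y\rangle\ge2^{-k},\qquad\langle d_\infty,y\rangle>0 .$$

*Proof.* Put $Y_k=2^{-k-1}$ and $Y_{i-1}=2^{-i}+b_iY_i$. Downward induction gives
$$2^{-k-1}\le Y_i\le2^{-i}-2^{-k-1}.$$
For $\vartheta\in[1,2]$, set $y_i=\vartheta Y_i$ for $0\le i\le k$, and $y_*=k\vartheta$. Then $\langle d_{i,\varsigma},y\rangle=\vartheta Y_i(1-\varsigma b_i)$, which gives the first two relations.

The bracket in (13) equals $\mathbf e_0+\mathbf e_\infty$. Coordinates $1,\dots,k$ of (13) determine
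$$\mu_i=\vartheta Y_i+4(k-i+1)2^{-i}+b_{i+1}\mu_{i+1},$$
where the last term is absent for $i=k$. Downward induction gives $4\le2^i\mu_i\le8(k-i+1)$. In particular, $2^{-k}\le\mu_i\le4k$.

Coordinate $*$ requires $\frac32k=k\vartheta-k^{-1}\sum_ib_i2^{-i}\mu_i$. The last term is continuous in $\vartheta$ and has magnitude below $3\le k/2$. So some $\vartheta\in[1,2]$ solves this equation.

Coordinate $0$ requires $\frac32W=\lambda W+\vartheta Y_0+b_1\mu_1$. Since $|\vartheta Y_0+b_1\mu_1|\le2+4k\le W/2$, this defines $\lambda\in[1,2]$. Finally, $y_\infty=(3-\lambda)W\ge W$, and so $\langle d_\infty,y\rangle\ge W-4>0$. ∎

**Lemma 9 (Permutation models).** *Given finitely many orthogonal maps $O_g$ of $\mathbb R^q$, there is a sequence of linear contractions $J:\mathbb R^q\to\mathbb R^M$ and permutation matrices $\pi_g$ along which $\|Jy\|\to\|y\|$ and $\|\pi_gJy-JO_gy\|\to0$ for every $y$.*

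*Proof.* Partition the unit sphere into cells $C_1,\dots,C_M$ of equal measure and diameter at most $\delta$. Let $(Jy)_a$ be $\sqrt{q/M}$ times the mean of $\langle\cdot,y\rangle$ over $C_a$. Jensen's inequality shows that $J$ is a contraction, and $\|Jy\|\to\|y\|$ as $\delta\to0$.

The measures of the sets $O_g^TC_a\cap C_{a'}$ form a multiple of a doubly stochastic matrix. By Birkhoff's theorem, some permutation $\sigma$ satisfies $O_g^TC_a\cap C_{\sigma(a)}\ne\emptyset$ for all $a$. With $(\pi_gz)_a=z_{\sigma(a)}$, we get $\|\pi_gJy-JO_gy\|\le2\delta\sqrt q\,\|y\|$. ∎

*Proof of Theorem 4.* Let $k\ge6$ be the least integer with $800k^24^k\ge K$. Put
$$m=2^k,\qquad L_0=1600\,kW2^k,\qquad f=\sqrt{W2^{-k}} .$$
Then $K\le mL_0/20$.

**Step i: an infinite model.** Let $\mathcal T$ be the binary tree of depth $k$, with a copy of $\mathbb Z$ attached to each leaf $b\in\{\pm1\}^k$. The leaf is site $0$ of its line. We work in $\mathbb R^{k+3}\oplus\ell^2(\mathcal T)$, with $x=\xi\oplus f\mathbf e_{\rm root}$. Let $O_d=I-2dd^T/\|d\|^2$. The edge types are as follows.

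| Type | Action on $\mathbb R^{k+3}$ | Action on $\mathcal T$ | Weight |
|---|---|---|---|
| $(i,\varsigma)$ | $O_{d_{i,\varsigma}}$ | swap each node of depth $i-1$ with its $\varsigma$-child | $W\lVert d_{i,\varsigma}\rVert/2$ |
| $\infty$ | $O_{d_\infty}$ | identity | $W\lVert d_\infty\rVert/2$ |
| line | identity | shift every line by one site | $f\sqrt{L_0/8}$ |

Note that $2\le\|d_{i,\varsigma}\|^2\le3$, that $\|x\|\le4W$, and that $\sum_gw_g^2=O(k^3)$.

**Step ii: an approximate solution for each leaf.** Fix $b$, and take $\lambda,y,\mu$ from Lemma 8. By the intermediate value theorem, there is $L\in[L_0,5L_0]$ with
$$\frac{L^2-1}{(L+k)\sqrt L}=\lambda\sqrt{L_0}. \tag{14}$$
Put $r=(L-1)/(L+1)$ and $\alpha=f/(L+k)$. Let $a_0,\dots,a_k$ be the nodes from the root to the leaf $b$. Define $u=y\oplus u'$, where $u'$ equals $\alpha$ at these nodes, $\alpha r^{|j|}$ at site $j$ of line $b$, and zero elsewhere.

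We give dual vectors with $\|z_g\|\le\lambda w_g$ and bound each gap
$$\Delta_g=\lambda w_g\|(I-\pi_g)u\|-\langle z_g,(I-\pi_g)u\rangle .$$

*Type $(i,b_i)$.* With $d=d_{i,b_i}$, take
$$z_g=\tfrac12(\lambda W-\mu_i)d\ \oplus\ \tfrac12(f-i\alpha)(\mathbf e_{a_{i-1}}-\mathbf e_{a_i}).$$
This is feasible, because
$$\lambda^2w_g^2-\|z_g\|^2\ge\tfrac14\|d\|^2\mu_i(2\lambda W-\mu_i)-\tfrac12f^2\ge\tfrac12(W\mu_i-f^2)\ge0.$$
Here $(I-\pi_g)u=0$, so $\Delta_g=0$.

*Type $(i,-b_i)$.* With $d=d_{i,-b_i}$, take $z_g=\frac12\lambda Wd\oplus0$. Put $\delta=2\langle d,y\rangle/\|d\|$. Exactly one swapped pair has unequal values, so
$$\Delta_g=\lambda w_g\big(\sqrt{\delta^2+2\alpha^2}-\delta\big)\le\lambda w_g\alpha^2/\delta\le\tfrac32W2^k\alpha^2 .$$

*Type $\infty$.* Take $z_g=\frac12\lambda Wd_\infty\oplus0$. Since $\langle d_\infty,y\rangle>0$, we have $\Delta_g=0$.

*Line type.* Take $z_g=r(1-r)^{-2}(I-\pi_g)u$. Its norm is $\alpha(L^2-1)/\sqrt{8L}$, which equals $\lambda w_g$ by (14). So $\Delta_g=0$.

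These vectors satisfy $x=u+\sum_g(I-\pi_g)^Tz_g$. On $\mathbb R^{k+3}$ this is (13). On $\mathcal T$, type $(i,b_i)$ contributes $(f-i\alpha)(\mathbf e_{a_{i-1}}-\mathbf e_{a_i})$. The line type contributes $-\alpha r^{|j|}$ at sites $j\ne0$ of line $b$, and $\alpha(L-1)$ at its leaf. Since $f-k\alpha=\alpha L$, the identity holds at every node. Finally,
$$2\sum_g\Delta_g\le3kW2^k\alpha^2<L_0\alpha^2/400. \tag{15}$$

**Step iii: a finite instance.** Replace the reflections by the permutations of Lemma 9. Replace each line by a cycle on the sites $-N,\dots,N$, with $N>K+1$. Transport $x$, $u$ and $z_g$ by $J$ on the first summand and by restriction on the second.

This transport is a contraction, so the $z_g$ remain feasible and $\|x\|\le4W$. In the limit it preserves inner products and intertwines each $\pi_g$, and hence each $\pi_g^T$. The gaps therefore converge to those of Step ii, and the residual $x-u-\sum_g(I-\pi_g)^Tz_g$ tends to zero.

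For every type $g$, add a type with matrix $-\pi_g$, weight $\eta\in(0,1]$ and dual vector zero. These add $o(1)$ to the gap as $\eta\to0$.

Let $\mathcal R$ restrict a vector to the sites $j\ge0$ of the $m$ cycles, viewed as an $\mathbb R^m$-valued sequence. It is a contraction. There are finitely many leaves and (15) is strict. By Lemma 1(b), we can thus fix one finite model such that, for every $b$ and its associated $\lambda,L,r,\alpha$,
$$\|\hat u_\lambda\|\ge W/2,\qquad\|\mathcal R\hat u_\lambda-\beta\kappa_{r,b}\|\le\frac{\alpha\sqrt{L_0}}{20}\le\frac\beta{10}. \tag{16}$$
Here $\beta=\alpha/\sqrt{1-r^2}$, and
$$\beta\ \ge\ \tfrac12\alpha\sqrt{L_0}\ \ge\ \frac{f}{12\sqrt{L_0}}\ =\ \frac{2^{-k}}{480\sqrt k}.$$

Last, add a type with matrix $-I$ and weight $W/16$. This adds $\lambda W\|u\|/8$ to (12), and changes its solution to
$$\hat u'_\lambda=\Big(1-\frac{\lambda W}{8\|\hat u_\lambda\|}\Big)_+\hat u_\lambda .$$
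This formula (cf. Yu, 2013) follows from the optimality conditions, because a subgradient of a seminorm at $u$ is also a subgradient at $tu$ for all $t\ge0$. At the levels in (16), the factor is at least $1/2$. Since $\|\hat u_\lambda\|\le\|x\|\le4W$, the solution vanishes at $\Lambda=32$.

Now $\sum_g(\pi_g+\pi_g^T)=-2I$ and $G=O(k)$. Lemma 6 gives a convex clustering problem that is fully fused at $\Lambda$ and has $R\le Ck^2\sqrt n$.

**Step iv: counting dimensions.** Fix a splitting method and its spaces $M_t$ from Lemma 6. For $t\le K$, vectors in $M_t$ vanish at all sites with $|j|>t$, so they do not wrap around the cycles.

We construct $S^*$-invariant spaces $\mathcal N_t\supseteq\mathcal RM_t$ of finitely supported sequences, with $\dim\mathcal N_t\le m+t$. Let $\mathcal N_0$ consist of all sequences supported at $j=0$. Every type other than the line type and its negative acts as $\pm I$ on the sites $j\ne0$. For those two types, $\pi_g+\pi_g^T$ acts on the sites $j\ge1$ as $\pm(S+S^*)$.

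Hence the restriction of the new vector in $M_{t+1}$ lies in $\mathcal N_t+S\zeta$ for a single $\zeta\in\mathcal N_t$. Put $\mathcal N_{t+1}=\mathcal N_t+\operatorname{span}\{S\zeta\}$. This space is invariant because $S^*S=I$.

Let $\mathcal N=\mathcal N_K$ and $r_0=(L_0-1)/(L_0+1)$. Then $\dim\mathcal N\le m+K<mL_0/16$ and $1-r_0^2\le4/L_0$. By Lemma 7, some leaf $b$ has $\|\Pi_{\mathcal N}\kappa_{r_0,b}\|<1/2$. For the value $r$ associated with this leaf,
$$\langle\kappa_{r,b},\kappa_{r_0,b}\rangle=\frac{2\sqrt{LL_0}}{L+L_0}\ge\frac{\sqrt5}3 .$$
It follows that
$$\operatorname{dist}(\kappa_{r,b},\mathcal N)\ge\langle\kappa_{r_0,b},(I-\Pi_{\mathcal N})\kappa_{r,b}\rangle\ge\frac{\sqrt5}3-\frac12>\frac15.$$
By (16), at the level $\lambda$ associated with $b$,
$$\operatorname{dist}(\hat u'_\lambda,M_K)\ge\tfrac12\operatorname{dist}(\mathcal R\hat u_\lambda,\mathcal N)\ge\beta/20 .$$
Therefore
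$$\operatorname{dist}_F(\hat U_\lambda,\mathcal M)\ge c\sqrt n\,2^{-k}k^{-1/2}\ge cR\,2^{-k}k^{-5/2}.$$
The choice of $k$ gives $k2^k\le C\sqrt K$ and $k\le C\log K$, which completes the proof. ∎
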